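\documentclass[1p]{elsarticle}
\usepackage{amssymb,amsmath,mathtools,bm,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmrk}{Remark}
\newtheorem{fact}{Fact}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\minimize}{minimize}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Convex-Nonconvex\\Enhancement of Minimization Induced Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Kuroda's convergence theorem for the generalized Moreau enhanced minimization induced (GME-MI) model. The theorem states that an explicit proximal splitting operator is averaged, that its fixed points encode the global minimizers of the model, and that its iterates converge. We identify the minimizers by enclosing the cost function between two convex functions with a common optimality condition. We obtain averagedness from one sum-of-squares identity and the monotonicity of subdifferentials. The proof needs no conjugate representation of the cost function, no maximal monotonicity, no composition rule for averaged operators, and no Schur complements. The operator, the metric, the range of step sizes, and the averagedness constant are those of the original theorem.
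\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sect:intro}

Convex penalties make linear inverse problems tractable, at the price of shrinking the large components of the estimate. The \emph{convex-nonconvex strategy} reduces this bias with a nonconvex penalty whose negative curvature is absorbed by the data-fidelity term. A systematic way to obtain such a penalty is to subtract a generalized Moreau envelope from a convex one \cite{Selesnick,Lanza,Abe}.

Kuroda \cite{Kuroda} extended this construction to \emph{minimization induced (MI)} penalties, which include the latent optimally partitioned $\ell_2/\ell_1$ penalty \cite{LOP} and total generalized variation \cite{TGV}. The main result of that work \cite[Theorem 2]{Kuroda} concerns an operator on eight blocks of variables. It asserts that the operator is averaged in a suitable metric and that its iteration finds a global minimizer of the resulting GME-MI model.

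The original proof has two long parts. The first rewrites the cost function with a convex conjugate and computes its subdifferential, which involves three relative interior conditions. The second factors the operator into a forward step and the resolvent of a maximally monotone operator. It then applies the composition rule for averaged operators, with the required matrix inequalities established in two appendices by ordinary and generalized Schur complements.

This paper replaces both parts by direct arguments. Our contributions are as follows.
\begin{enumerate}
\item We enclose the cost function between two convex functions that touch it at a given point and have the same subdifferential there (Lemma \ref{lemm:opt}). This gives the optimality condition without differentiating the envelope or a conjugate. The only nontrivial relative interior condition that remains is an explicit hypothesis of the theorem.
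\item We show that the four step-size conditions are the remainders in a single completion of squares, \eqref{eq:sos}. This identity does the work of all the Schur complements.
\item We estimate the operator without factoring it. The result is one inequality, \eqref{eq:key}, which contains both the averagedness and the convergence.
\end{enumerate}
Apart from elementary properties of convex functions, the only result used without proof is the subdifferential sum and chain rule.

\subsection{Comparison With Related Work}

The model, the operator, the metric, and the theorem are due to Kuroda \cite{Kuroda}. The optimality system \eqref{eq:fix1}--\eqref{eq:fix3} and the inclusion \eqref{eq:incl} also appear there in other notation, and we derive them again. We know of no other proof of the theorem. The original one develops the forward-backward analysis of Abe, Yamagishi, and Yamada \cite{Abe}. The later extension of \cite{Abe} to non-quadratic data fidelity \cite{Yata} also starts from the conjugate representation. Both \cite{Abe} and \cite{Yata} assume a coercive penalty with a computable proximity operator, and MI penalties need not have either property.

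Each of our two enclosing functions has a precedent. The lower one is the saddle function of \cite{Selesnick,Lanza} with its second argument frozen. The upper one is the usual majorant of difference-of-convex programming, a method applied to overall convex models in \cite{Zhang}. The enclosure is a quantitative form of the differentiability of the generalized Moreau envelope, shown for the $\ell_1$ norm in \cite[Proposition 11]{Selesnick}. Lemma \ref{lemm:attain} uses a classical argument with recession directions; see \cite[Section 27]{Rockafellar} and \cite[Chapter 3]{Auslender}.

Metrics that make a primal-dual step block triangular are standard \cite{He,Condat,Vu,Latafat}. The estimate \eqref{eq:threepoint} is the quadratic case of a known three-point inequality; see \cite[proof of Theorem 1]{Lorenz} and \cite[Section 9.4]{Clason}. Our last step is the usual Fej\'er argument. We do not claim these techniques as new. The point of this paper is that, together with the identity \eqref{eq:sos}, they prove the whole theorem in a few elementary steps.

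\subsection{Paper Organization}
Section \ref{sect:prelim} lists the tools. Section \ref{sect:model} recalls the GME-MI model and derives its optimality condition. Section \ref{sect:alg} states and proves the convergence theorem, and Section \ref{sect:concl} concludes.

\section{Preliminaries}
\label{sect:prelim}

\subsection{Notations}
All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a symmetric matrix $\bm{W}$, the relations $\bm{W}\succ\bm{O}$ and $\bm{W}\succeq\bm{O}$ mean that $\bm{W}$ is positive definite and positive semidefinite, respectively. In either case we write $\langle\bm{a},\bm{b}\rangle_{\bm{W}}\coloneqq\langle\bm{a},\bm{W}\bm{b}\rangle$ and $\|\bm{a}\|_{\bm{W}}^2\coloneqq\langle\bm{a},\bm{a}\rangle_{\bm{W}}$. The relative interior is denoted by $\mathrm{ri}$, and the set of fixed points of an operator $T$ by $\mathrm{Fix}(T)$. For $\alpha\in(0,1)$, the operator $T$ is \emph{$\alpha$-averaged} in a given norm if $T=(1-\alpha)\mathrm{Id}+\alpha N$ for some $N$ that is nonexpansive, i.e., $1$-Lipschitz, in that norm.

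\subsection{Tools in Convex Analysis and Optimization}
Let $\Gamma_0(\mathbb{R}^n)$ be the class of proper lower semicontinuous convex functions on $\mathbb{R}^n$. For $F\in\Gamma_0(\mathbb{R}^n)$, we write $\mathrm{dom}(F)$, $\partial F$, $F^*$, and $\mathrm{prox}_F$ for its effective domain, subdifferential, conjugate, and proximity operator. We have $F^*\in\Gamma_0(\mathbb{R}^n)$ and, for $\gamma>0$,
\begin{equation}
\label{eq:basic}
\bm{p}=\mathrm{prox}_{\gamma F}(\bm{x})\Leftrightarrow\frac{\bm{x}-\bm{p}}{\gamma}\in\partial F(\bm{p}),
\qquad
\bm{x}\in\partial F^*(\bm{u})\Leftrightarrow\bm{u}\in\partial F(\bm{x})
\end{equation}
(see \cite[Chapter 16]{BC}). If $\iota_{\mathcal{C}}$ is the indicator function of a nonempty closed convex set $\mathcal{C}$, then $\mathrm{prox}_{\gamma\iota_{\mathcal{C}}}$ is the projection $P_{\mathcal{C}}$. By the definition of a subgradient, $\bm{x}$ minimizes $F$ if and only if $\bm{0}\in\partial F(\bm{x})$, and $\partial F$ is \emph{monotone}: $\langle\bm{u}-\bm{u}',\bm{x}-\bm{x}'\rangle\geq0$ whenever $\bm{u}\in\partial F(\bm{x})$ and $\bm{u}'\in\partial F(\bm{x}')$. We also use that a real-valued convex function on $\mathbb{R}^n$ is continuous and that a coercive function in $\Gamma_0(\mathbb{R}^n)$ has a minimizer.

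\begin{fact}[Sum and chain rule {\cite[Theorem 16.47]{BC}}]
\label{fact:sum}
If $F_1\in\Gamma_0(\mathbb{R}^n)$, $F_2\in\Gamma_0(\mathbb{R}^m)$, and $\bm{U}\in\mathbb{R}^{m\times n}$ satisfy $\bm{0}\in\mathrm{ri}[\mathrm{dom}(F_2)-\bm{U}(\mathrm{dom}(F_1))]$, then
\[
\partial(F_1+F_2\circ\bm{U})(\bm{x})=\partial F_1(\bm{x})+\bm{U}^{\top}\partial F_2(\bm{U}\bm{x})\qquad(\bm{x}\in\mathbb{R}^n).
\]
The hypothesis holds trivially when $F_2$ is real-valued.
\end{fact}

\section{GME-MI Model}
\label{sect:model}

\subsection{MI and GME-MI Penalties}
Fix $\bm{y}\in\mathbb{R}^d$, $\bm{A}\in\mathbb{R}^{d\times n}$, $\bm{L}\in\mathbb{R}^{m\times n}$, $\bm{B}\in\mathbb{R}^{q\times m}$, $\lambda>0$, a nonempty closed convex set $\mathcal{C}\subset\mathbb{R}^n$, and a \emph{seed function} $\varphi\in\Gamma_0(\mathbb{R}^m\times\mathbb{R}^l)$.

\begin{asmp}
\label{asmp:seed}
We have $\inf\varphi>-\infty$, and each section $\varphi(\bm{u},\cdot)$, $\bm{u}\in\mathbb{R}^m$, is proper and coercive.
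\end{asmp}

\begin{defn}[\cite{Kuroda}]
The MI penalty and the GME-MI penalty are
\[
\psi(\bm{u})\coloneqq\min_{\bm{\sigma}\in\mathbb{R}^l}\varphi(\bm{u},\bm{\sigma}),
\qquad
\Psi_{\bm{B}}(\bm{u})\coloneqq\psi(\bm{u})-\inf_{\bm{w}\in\mathbb{R}^m}\Bigl[\psi(\bm{w})+\frac12\|\bm{B}(\bm{u}-\bm{w})\|^2\Bigr].
\]
The GME-MI model is the problem
\[
\minimize_{\bm{x}\in\mathcal{C}}\ J(\bm{x})\coloneqq\frac12\|\bm{y}-\bm{A}\bm{x}\|^2+\lambda\Psi_{\bm{B}}(\bm{L}\bm{x}),
\]
and $\mathcal{S}$ denotes the set of its global solutions.
\end{defn}

By Assumption \ref{asmp:seed}, the minimum defining $\psi$ is attained and finite, and $\psi$ is bounded below. Hence $J$ is real-valued. As a partial minimum of a convex function, $\psi$ is convex, and therefore continuous.

\subsection{Optimality Condition}
The \emph{overall convexity condition} is
\begin{equation}
\label{eq:Q}
\bm{Q}\coloneqq\bm{A}^{\top}\bm{A}-\lambda\bm{L}^{\top}\bm{B}^{\top}\bm{B}\bm{L}\succeq\bm{O}.
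\end{equation}

\begin{lemm}
\label{lemm:opt}
Suppose that Assumption \ref{asmp:seed} and \eqref{eq:Q} hold. Let $\bm{x}\in\mathbb{R}^n$ and $\bm{v}\in\mathbb{R}^m$ satisfy $\bm{s}\coloneqq\bm{B}^{\top}\bm{B}(\bm{L}\bm{x}-\bm{v})\in\partial\psi(\bm{v})$. Then $\bm{x}\in\mathcal{S}$ if and only if
\begin{equation}
\label{eq:opt}
\bm{A}^{\top}(\bm{y}-\bm{A}\bm{x})+\lambda\bm{L}^{\top}(\bm{s}-\bm{r})\in\partial\iota_{\mathcal{C}}(\bm{x})
\quad\text{for some }\bm{r}\in\partial\psi(\bm{L}\bm{x}).
\end{equation}
\end{lemm}
\begin{proof}
For $\bm{\delta}\in\mathbb{R}^n$, put $\ell(\bm{\delta})\coloneqq\psi(\bm{v})+\frac12\|\bm{B}(\bm{L}\bm{x}-\bm{v})\|^2+\langle\bm{s},\bm{L}\bm{\delta}\rangle$. Expanding the square gives, for every $\bm{w}$,
\begin{multline*}
\psi(\bm{w})+\frac12\|\bm{B}(\bm{L}(\bm{x}+\bm{\delta})-\bm{w})\|^2\\
=\ell(\bm{\delta})+\bigl[\psi(\bm{w})-\psi(\bm{v})-\langle\bm{s},\bm{w}-\bm{v}\rangle\bigr]+\frac12\|\bm{B}(\bm{L}\bm{\delta}+\bm{v}-\bm{w})\|^2.
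\end{multline*}
The bracket is nonnegative and vanishes at $\bm{w}=\bm{v}$. So the infimum over $\bm{w}$ lies between $\ell(\bm{\delta})$ and $\ell(\bm{\delta})+\frac12\|\bm{B}\bm{L}\bm{\delta}\|^2$. In other words,
\[
J_1\leq J\leq J_0,\qquad J_1(\bm{x})=J(\bm{x})=J_0(\bm{x}),
\]
where, for $\theta\in\{0,1\}$,
\[
J_{\theta}(\bm{x}+\bm{\delta})\coloneqq\frac12\|\bm{y}-\bm{A}(\bm{x}+\bm{\delta})\|^2-\lambda\ell(\bm{\delta})-\frac{\theta\lambda}{2}\|\bm{B}\bm{L}\bm{\delta}\|^2+\lambda\psi(\bm{L}(\bm{x}+\bm{\delta})).
\]
The first three terms form a quadratic function with Hessian $\bm{A}^{\top}\bm{A}$ or $\bm{Q}$, so it is convex. Its gradient at $\bm{\delta}=\bm{0}$ is $\bm{A}^{\top}(\bm{A}\bm{x}-\bm{y})-\lambda\bm{L}^{\top}\bm{s}$ in both cases. By Fact \ref{fact:sum}, for either value of $\theta$, condition \eqref{eq:opt} says exactly that $\bm{x}$ minimizes $J_{\theta}$ over $\mathcal{C}$. Therefore
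\[
\eqref{eq:opt}\Rightarrow\bm{x}\text{ minimizes }J_1\text{ over }\mathcal{C}\Rightarrow\bm{x}\in\mathcal{S}\Rightarrow\bm{x}\text{ minimizes }J_0\text{ over }\mathcal{C}\Rightarrow\eqref{eq:opt}.\qedhere
\]
\end{proof}

\begin{rmrk}[Convexity of $J$]
We do not use the convexity of $J$, which is proved in \cite[Theorem 1]{Kuroda}. It holds because $J$ is the supremum over $\bm{w}$ of the functions
$\bm{x}\mapsto\frac12\|\bm{y}-\bm{A}\bm{x}\|^2-\frac{\lambda}{2}\|\bm{B}(\bm{L}\bm{x}-\bm{w})\|^2+\lambda\psi(\bm{L}\bm{x})-\lambda\psi(\bm{w})$,
each of which is convex under \eqref{eq:Q}.
\end{rmrk}

\section{Optimization Algorithm for GME-MI Model}
\label{sect:alg}

\subsection{Technical Assumptions and Lemmas}

\begin{asmp}
\label{asmp:form}
There are $f\in\Gamma_0(\mathbb{R}^m\times\mathbb{R}^l)$, $g\in\Gamma_0(\mathbb{R}^p)$, and $\bm{M}\in\mathbb{R}^{p\times l}$ such that $\varphi(\bm{u},\bm{\sigma})=f(\bm{u},\bm{\sigma})+g(\bm{M}\bm{\sigma})$.
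\end{asmp}

\begin{asmp}
\label{asmp:qual}
\hfill
\begin{enumerate}
\item[i)] $\psi(-\bm{u})=\psi(\bm{u})$ for all $\bm{u}\in\mathbb{R}^m$.
\item[ii)] $\bm{0}\in\mathrm{ri}[\mathrm{dom}(g)-\bar{\bm{M}}(\mathrm{dom}(f))]$, where $\bar{\bm{M}}\colon(\bm{u},\bm{\sigma})\mapsto\bm{M}\bm{\sigma}$.
\end{enumerate}
\end{asmp}

The hypotheses of \cite[Theorem 2]{Kuroda} imply ours. Indeed, Assumption 3(i) of \cite{Kuroda} requires that $\varphi(-\bm{u},\bm{\sigma})$ be identically equal to $\varphi(\bm{u},\bm{\sigma})$ or identically equal to $\varphi(\bm{u},-\bm{\sigma})$, and either condition makes $\psi$ even. Assumption 3(iii) of \cite{Kuroda} is our condition (ii). We do not need Assumption 3(ii) of \cite{Kuroda}, and the computability of the proximity operators matters only for implementation.

The next lemma supplies the point $\bm{v}$ required in Lemma \ref{lemm:opt}.

\begin{lemm}
\label{lemm:attain}
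Under Assumptions \ref{asmp:seed} and \ref{asmp:qual}(i), for every $\bm{u}\in\mathbb{R}^m$ there is $\bm{v}\in\mathbb{R}^m$ with $\bm{B}^{\top}\bm{B}(\bm{u}-\bm{v})\in\partial\psi(\bm{v})$.
\end{lemm}
\begin{proof}
By Fact \ref{fact:sum}, we need a minimizer of $h\coloneqq\psi+\frac12\|\bm{B}(\bm{u}-\cdot)\|^2$. For $k\geq1$, let $\bm{v}_k$ minimize the coercive function $h+\|\cdot\|^2/k$. Then $h(\bm{v}_k)\leq h(\bm{w})+\|\bm{w}\|^2/k$ for all $\bm{w}$, so any cluster point of $(\bm{v}_k)$ minimizes $h$.

Suppose that there is no cluster point. Along a subsequence, $t_k\coloneqq1/\|\bm{v}_k\|\to0$ and $t_k\bm{v}_k$ tends to a unit vector $\bm{\omega}$. Since $h(\bm{v}_k)\leq h(\bm{0})$ and $\psi$ is bounded below, both $\psi(\bm{v}_k)$ and $\bm{B}\bm{v}_k$ are bounded. Thus $\bm{B}\bm{\omega}=\bm{0}$ and, as $\psi$ is convex and even,
\[
\psi(\bm{w}-\bm{\omega})=\lim_k\psi\bigl((1-t_k)\bm{w}-t_k\bm{v}_k\bigr)\leq\lim_k\bigl[(1-t_k)\psi(\bm{w})+t_k\psi(\bm{v}_k)\bigr]=\psi(\bm{w})
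\]
for all $\bm{w}$. Hence $h(\bm{v}_k-\bm{\omega})\leq h(\bm{v}_k)$. But $\langle\bm{v}_k,\bm{\omega}\rangle\to\infty$, so $\|\bm{v}_k-\bm{\omega}\|<\|\bm{v}_k\|$ for large $k$. This contradicts the choice of $\bm{v}_k$.
\end{proof}

We also need the standard description of the subgradients of a partial minimum (cf.\ \cite[Proposition 16.59]{BC} and \cite[Lemma 6]{Kuroda}).

\begin{lemm}
\label{lemm:marginal}
Under Assumptions \ref{asmp:seed}, \ref{asmp:form}, and \ref{asmp:qual}(ii), we have $\bm{r}\in\partial\psi(\bm{u})$ if and only if there are $\bm{\sigma}$ and $\bm{\xi}$ with $(\bm{r},-\bm{M}^{\top}\bm{\xi})\in\partial f(\bm{u},\bm{\sigma})$ and $\bm{\xi}\in\partial g(\bm{M}\bm{\sigma})$.
\end{lemm}
\begin{proof}
The relation $\bm{r}\in\partial\psi(\bm{u})$ says that $\bm{u}$ minimizes $\psi-\langle\bm{r},\cdot\rangle$. Since the minimum defining $\psi$ is attained, this holds if and only if $(\bm{u},\bm{\sigma})$ minimizes $\varphi-\langle(\bm{r},\bm{0}),\cdot\rangle$ for some $\bm{\sigma}$, that is, $(\bm{r},\bm{0})\in\partial\varphi(\bm{u},\bm{\sigma})$. Now apply Fact \ref{fact:sum} to $\varphi=f+g\circ\bar{\bm{M}}$.
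\end{proof}

\subsection{Kuroda's Algorithm and Its Convergence}
Let $\mathcal{H}\coloneqq\mathbb{R}^n\times\mathbb{R}^l\times\mathbb{R}^m\times\mathbb{R}^l\times\mathbb{R}^m\times\mathbb{R}^l\times\mathbb{R}^p\times\mathbb{R}^p$, with elements $\bm{z}=(\bm{x},\bm{\sigma},\bm{v},\bm{\tau},\bm{r},\bm{\eta},\bm{\xi},\bm{\zeta})$. Given $\gamma_1,\ldots,\gamma_4>0$, the operator $T\colon\bm{z}\mapsto\hat{\bm{z}}$, called $T_{\text{\rm GME-MI}}$ in \cite{Kuroda}, is defined by
\begin{equation}
\label{eq:T}
\begin{aligned}
\hat{\bm{x}}&=P_{\mathcal{C}}\bigl[\bm{x}-\gamma_1\bigl(\bm{Q}\bm{x}-\bm{A}^{\top}\bm{y}+\lambda\bm{L}^{\top}(\bm{B}^{\top}\bm{B}\bm{v}+\bm{r})\bigr)\bigr],\\
\hat{\bm{\sigma}}&=\bm{\sigma}-\gamma_2(\bm{\eta}+\bm{M}^{\top}\bm{\xi}),\\
(\hat{\bm{v}},\hat{\bm{\tau}})&=\mathrm{prox}_{\gamma_3f}\bigl(\bm{v}+\gamma_3\bm{B}^{\top}\bm{B}(\bm{L}(2\hat{\bm{x}}-\bm{x})-\bm{v}),\ \bm{\tau}-\gamma_3\bm{M}^{\top}\bm{\zeta}\bigr),\\
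(\hat{\bm{r}},\hat{\bm{\eta}})&=\mathrm{prox}_{f^*}\bigl(\bm{r}+\bm{L}(2\hat{\bm{x}}-\bm{x}),\ \bm{\eta}+2\hat{\bm{\sigma}}-\bm{\sigma}\bigr),\\
\hat{\bm{\xi}}&=\mathrm{prox}_{g^*}\bigl(\bm{\xi}+\bm{M}(2\hat{\bm{\sigma}}-\bm{\sigma})\bigr),\\
\hat{\bm{\zeta}}&=\mathrm{prox}_{\gamma_4g^*}\bigl(\bm{\zeta}+\gamma_4\bm{M}(2\hat{\bm{\tau}}-\bm{\tau})\bigr).
\end{aligned}
\end{equation}
Algorithm 1 of \cite{Kuroda} is the iteration $\bm{z}_{k+1}=T(\bm{z}_k)$. The metric of \cite{Kuroda} is given by the symmetric matrix $\bm{P}\coloneqq\bm{\Delta}-\bm{K}-\bm{K}^{\top}$, where
\begin{align*}
\bm{\Delta}\bm{z}&\coloneqq\Bigl(\frac{\bm{x}}{\gamma_1},\frac{\lambda\bm{\sigma}}{\gamma_2},\frac{\lambda\bm{v}}{\gamma_3},\frac{\lambda\bm{\tau}}{\gamma_3},\lambda\bm{r},\lambda\bm{\eta},\lambda\bm{\xi},\frac{\lambda\bm{\zeta}}{\gamma_4}\Bigr),\\
\bm{K}\bm{z}&\coloneqq\lambda\bigl(\bm{0},\bm{0},\bm{B}^{\top}\bm{B}\bm{L}\bm{x},\bm{0},\bm{L}\bm{x},\bm{\sigma},\bm{M}\bm{\sigma},\bm{M}\bm{\tau}\bigr),\\
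\bm{K}^{\top}\bm{z}&=\lambda\bigl(\bm{L}^{\top}(\bm{B}^{\top}\bm{B}\bm{v}+\bm{r}),\bm{\eta}+\bm{M}^{\top}\bm{\xi},\bm{0},\bm{M}^{\top}\bm{\zeta},\bm{0},\bm{0},\bm{0},\bm{0}\bigr).
\end{align*}

\begin{theo}[{\cite[Theorem 2]{Kuroda}}]
\label{theo:main}
Suppose that Assumptions \ref{asmp:seed}--\ref{asmp:qual} and \eqref{eq:Q} hold. Let $\kappa>1$ and $\gamma_1,\ldots,\gamma_4>0$ satisfy\footnote{In \cite{Kuroda}, the condition on $\bm{W}_3$ is written in the equivalent form $1/\gamma_3\geq(\kappa/2+2/\kappa)\|\bm{B}\|_{\mathrm{op}}^2$, where $\|\cdot\|_{\mathrm{op}}$ is the operator norm.}
\begin{equation}
\label{eq:steps}
\left\{
\begin{aligned}
\bm{W}_1&\coloneqq\gamma_1^{-1}\bm{I}-(\kappa/2)\bm{A}^{\top}\bm{A}-\lambda\bm{L}^{\top}\bm{L}\succ\bm{O},\\
\bm{W}_2&\coloneqq\gamma_2^{-1}\bm{I}-\bm{I}-\bm{M}^{\top}\bm{M}\succ\bm{O},\\
\bm{W}_3&\coloneqq\gamma_3^{-1}\bm{I}-(\kappa/2+2/\kappa)\bm{B}^{\top}\bm{B}\succeq\bm{O},\\
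\bm{W}_4&\coloneqq\gamma_4^{-1}\bm{I}-\gamma_3\bm{M}\bm{M}^{\top}\succ\bm{O}.
\end{aligned}
\right.
\end{equation}
Then the following hold.
\begin{enumerate}
\item[a)] A vector $\bm{x}$ belongs to $\mathcal{S}$ if and only if it is the first block of a point in $\mathrm{Fix}(T)$.
\item[b)] $\bm{P}\succ\bm{O}$.
\item[c)] $T$ is $\kappa/(2\kappa-1)$-averaged in the norm $\|\cdot\|_{\bm{P}}$.
\item[d)] If $\mathcal{S}\neq\varnothing$, then for every $\bm{z}_0\in\mathcal{H}$ the iterates $\bm{z}_{k+1}=T(\bm{z}_k)$ converge to a point in $\mathrm{Fix}(T)$, and their first blocks $\bm{x}_k$ converge to a point in $\mathcal{S}$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Write $\bm{s}\coloneqq\bm{B}^{\top}\bm{B}(\bm{L}\bm{x}-\bm{v})$. Setting $\hat{\bm{z}}=\bm{z}$ in \eqref{eq:T} and using \eqref{eq:basic}, we see that $\bm{z}\in\mathrm{Fix}(T)$ if and only if
\begin{gather}
\bm{A}^{\top}(\bm{y}-\bm{A}\bm{x})+\lambda\bm{L}^{\top}(\bm{s}-\bm{r})\in\partial\iota_{\mathcal{C}}(\bm{x}),\label{eq:fix1}\\
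\bm{\eta}=-\bm{M}^{\top}\bm{\xi},\qquad(\bm{r},\bm{\eta})\in\partial f(\bm{L}\bm{x},\bm{\sigma}),\qquad\bm{\xi}\in\partial g(\bm{M}\bm{\sigma}),\label{eq:fix2}\\
(\bm{s},-\bm{M}^{\top}\bm{\zeta})\in\partial f(\bm{v},\bm{\tau}),\qquad\bm{\zeta}\in\partial g(\bm{M}\bm{\tau}).\label{eq:fix3}
\end{gather}
By Lemma \ref{lemm:marginal}, \eqref{eq:fix2} can be solved for $(\bm{\sigma},\bm{\eta},\bm{\xi})$ exactly when $\bm{r}\in\partial\psi(\bm{L}\bm{x})$, and \eqref{eq:fix3} can be solved for $(\bm{\tau},\bm{\zeta})$ exactly when $\bm{s}\in\partial\psi(\bm{v})$. So every fixed point has $\bm{x}\in\mathcal{S}$, by Lemma \ref{lemm:opt}. Conversely, given $\bm{x}\in\mathcal{S}$, Lemma \ref{lemm:attain} with $\bm{u}=\bm{L}\bm{x}$ provides $\bm{v}$, Lemma \ref{lemm:opt} provides $\bm{r}$, and Lemma \ref{lemm:marginal} provides the other five blocks.

\medskip
(b) Define $\bm{R}\bm{z}\coloneqq(\bm{Q}\bm{x},\bm{0},\lambda\bm{B}^{\top}\bm{B}\bm{v},\bm{0},\ldots,\bm{0})$. Then $\bm{R}\succeq\bm{O}$ by \eqref{eq:Q}, and
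\begin{align*}
\|\bm{z}\|_{\bm{R}}^2&=\|\bm{A}\bm{x}\|^2-\lambda\|\bm{B}\bm{L}\bm{x}\|^2+\lambda\|\bm{B}\bm{v}\|^2,\\
\langle\bm{z},\bm{P}\bm{z}\rangle&=\|\bm{z}\|_{\bm{\Delta}}^2-2\lambda\bigl(\langle\bm{B}\bm{v},\bm{B}\bm{L}\bm{x}\rangle+\langle\bm{r},\bm{L}\bm{x}\rangle+\langle\bm{\eta},\bm{\sigma}\rangle+\langle\bm{\xi},\bm{M}\bm{\sigma}\rangle+\langle\bm{\zeta},\bm{M}\bm{\tau}\rangle\bigr).
\end{align*}
Completing one square for each of the five cross terms gives
\begin{equation}
\label{eq:sos}
\begin{aligned}
\langle\bm{z},\bm{P}\bm{z}\rangle={}&\frac{\kappa}{2}\|\bm{z}\|_{\bm{R}}^2+\|\bm{x}\|_{\bm{W}_1}^2+\lambda\|\bm{\sigma}\|_{\bm{W}_2}^2+\lambda\|\bm{v}\|_{\bm{W}_3}^2+\lambda\|\bm{\zeta}\|_{\bm{W}_4}^2\\
&+\frac{\lambda\kappa}{2}\Bigl\|\bm{B}\bm{L}\bm{x}-\frac{2}{\kappa}\bm{B}\bm{v}\Bigr\|^2+\lambda\|\bm{r}-\bm{L}\bm{x}\|^2+\lambda\|\bm{\eta}-\bm{\sigma}\|^2\\
&+\lambda\|\bm{\xi}-\bm{M}\bm{\sigma}\|^2+\frac{\lambda}{\gamma_3}\|\bm{\tau}-\gamma_3\bm{M}^{\top}\bm{\zeta}\|^2.
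\end{aligned}
\end{equation}
Every term is nonnegative by \eqref{eq:steps}, so $\bm{P}\succeq(\kappa/2)\bm{R}\succeq\bm{O}$. If $\langle\bm{z},\bm{P}\bm{z}\rangle=0$, the first line of \eqref{eq:sos} forces $\bm{x},\bm{\sigma},\bm{\zeta}$ to vanish, and the last four squares then force $\bm{r},\bm{\eta},\bm{\xi},\bm{\tau}$ to vanish. This leaves $0=\langle\bm{z},\bm{P}\bm{z}\rangle=\lambda\|\bm{v}\|^2/\gamma_3$, so $\bm{z}=\bm{0}$.

\medskip
(c) Let $\bm{b}\coloneqq(\bm{A}^{\top}\bm{y},\bm{0},\ldots,\bm{0})$ and
\[
G(\bm{z})\coloneqq\iota_{\mathcal{C}}(\bm{x})+\lambda\bigl[f(\bm{v},\bm{\tau})+f^*(\bm{r},\bm{\eta})+g^*(\bm{\xi})+g^*(\bm{\zeta})\bigr].
\]
The terms of $G$ involve disjoint blocks. By \eqref{eq:basic}, the six lines of \eqref{eq:T} are therefore the components of the inclusion
\[
\bm{\Delta}(\bm{z}-\hat{\bm{z}})+\bm{K}(2\hat{\bm{z}}-\bm{z})-\bm{K}^{\top}\bm{z}-\bm{R}\bm{z}+\bm{b}\in\partial G(\hat{\bm{z}}),
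\]
that is,
\begin{equation}
\label{eq:incl}
\bm{P}(\bm{z}-\hat{\bm{z}})+(\bm{K}-\bm{K}^{\top})\hat{\bm{z}}-\bm{R}\bm{z}+\bm{b}\in\partial G(\hat{\bm{z}}).
\end{equation}
Take $\bm{z},\bm{z}'\in\mathcal{H}$, put $\bm{a}\coloneqq\bm{z}-\bm{z}'$, and define $\bm{e}$ by $T(\bm{z})-T(\bm{z}')=\bm{a}-\bm{e}$. Apply the monotonicity of $\partial G$ to \eqref{eq:incl} at $\bm{z}$ and $\bm{z}'$. The skew-symmetric term drops out, leaving $\langle\bm{P}\bm{e}-\bm{R}\bm{a},\bm{a}-\bm{e}\rangle\geq0$. Since $\bm{P}\succeq(\kappa/2)\bm{R}\succeq\bm{O}$, we obtain
\begin{equation}
\label{eq:threepoint}
\langle\bm{e},\bm{a}-\bm{e}\rangle_{\bm{P}}\geq\langle\bm{a},\bm{a}-\bm{e}\rangle_{\bm{R}}=\Bigl\|\bm{a}-\frac{\bm{e}}{2}\Bigr\|_{\bm{R}}^2-\frac14\|\bm{e}\|_{\bm{R}}^2\geq-\frac{1}{2\kappa}\|\bm{e}\|_{\bm{P}}^2.
\end{equation}
With $\beta\coloneqq2-1/\kappa>1$, this reads $2\langle\bm{a},\bm{e}\rangle_{\bm{P}}\geq\beta\|\bm{e}\|_{\bm{P}}^2$. Hence
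\begin{equation}
\label{eq:key}
\|\bm{a}-t\bm{e}\|_{\bm{P}}^2\leq\|\bm{a}\|_{\bm{P}}^2-t(\beta-t)\|\bm{e}\|_{\bm{P}}^2\qquad(t\geq0).
\end{equation}
For $t=\beta$, this says that $N\coloneqq\mathrm{Id}-\beta(\mathrm{Id}-T)$ is nonexpansive. So $T=(1-1/\beta)\mathrm{Id}+(1/\beta)N$ is averaged with constant $1/\beta=\kappa/(2\kappa-1)$.

\medskip
(d) By (a), $T$ has a fixed point. For any $\bm{z}^{\star}\in\mathrm{Fix}(T)$, inequality \eqref{eq:key} with $t=1$, $\bm{z}=\bm{z}_k$, and $\bm{z}'=\bm{z}^{\star}$ gives
\[
\|\bm{z}_{k+1}-\bm{z}^{\star}\|_{\bm{P}}^2\leq\|\bm{z}_k-\bm{z}^{\star}\|_{\bm{P}}^2-(\beta-1)\|\bm{z}_k-T(\bm{z}_k)\|_{\bm{P}}^2.
\]
Thus $(\bm{z}_k)$ is bounded, and summing over $k$ shows that $\bm{z}_k-T(\bm{z}_k)\to\bm{0}$. Let $\bar{\bm{z}}$ be a cluster point. Since $T$ is continuous, $\bar{\bm{z}}\in\mathrm{Fix}(T)$. Taking $\bm{z}^{\star}=\bar{\bm{z}}$ shows that $\|\bm{z}_k-\bar{\bm{z}}\|_{\bm{P}}$ is nonincreasing, so $\bm{z}_k\to\bar{\bm{z}}$. The first block of $\bar{\bm{z}}$ lies in $\mathcal{S}$ by (a).
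\end{proof}

\begin{rmrk}[Role of symmetry]
Assumption \ref{asmp:qual}(i) is used only in Lemma \ref{lemm:attain}, to show that the infimum in $\Psi_{\bm{B}}$ is attained. Theorem \ref{theo:main} thus remains true under any other hypothesis that ensures attainment, such as coercivity of $\psi$. The assumption cannot simply be deleted. Let all dimensions be one, and take $A=L=1$, $B=M=0$, $\mathcal{C}=\mathbb{R}$, $f(u,\sigma)=\exp(u)+\sigma^2$, and $g=0$. The other assumptions hold, and $J(x)=\frac12(y-x)^2+\lambda\exp(x)$ has a minimizer. However, \eqref{eq:fix3} requires $\exp(v)=0$, so $T$ has no fixed point.
\end{rmrk}

\section{Conclusion}
\label{sect:concl}
We proved Kuroda's convergence theorem for the GME-MI model with its original step sizes, metric, and averagedness constant. The description of the solution set follows from a two-sided quadratic bound on the generalized Moreau envelope. Averagedness and convergence follow from one sum of squares and one use of monotonicity. The proof also shows that the symmetry assumption serves only to make the infimum in the envelope a minimum.

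\begin{thebibliography}{99}

\bibitem{Selesnick}
I.~Selesnick, Sparse regularization via convex analysis, IEEE Trans. Signal Process. 65 (2017) 4481--4494. arXiv:1803.06765.

\bibitem{Lanza}
A.~Lanza, S.~Morigi, I.~W. Selesnick, F.~Sgallari, Sparsity-inducing nonconvex nonseparable regularization for convex image processing, SIAM J. Imaging Sci. 12 (2019) 1099--1134.

\bibitem{Abe}
J.~Abe, M.~Yamagishi, I.~Yamada, Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition, Inverse Problems 36 (2020) 035012. arXiv:1910.10337.

\bibitem{Kuroda}
H.~Kuroda, A convex-nonconvex framework for enhancing minimization induced penalties, arXiv:2407.14819 (2024).

\bibitem{LOP}
H.~Kuroda, D.~Kitahara, Block-sparse recovery with optimal block partition, IEEE Trans. Signal Process. 70 (2022) 1506--1520.

\bibitem{TGV}
K.~Bredies, K.~Kunisch, T.~Pock, Total generalized variation, SIAM J. Imaging Sci. 3 (2010) 492--526.

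\bibitem{Yata}
W.~Yata, K.~Kume, I.~Yamada, Linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions, arXiv:2509.03258 (2025).

\bibitem{Zhang}
Y.~Zhang, I.~Yamada, A unified framework for solving a general class of nonconvexly regularized convex models, arXiv:2306.14663 (2023).

\bibitem{Rockafellar}
R.~T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Auslender}
A.~Auslender, M.~Teboulle, Asymptotic Cones and Functions in Optimization and Variational Inequalities, Springer, 2003.

\bibitem{He}
B.~He, X.~Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective, SIAM J. Imaging Sci. 5 (2012) 119--149.

\bibitem{Condat}
L.~Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013) 460--479.

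\bibitem{Vu}
B.~C. V\~{u}, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013) 667--681.

\bibitem{Latafat}
P.~Latafat, P.~Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, Comput. Optim. Appl. 68 (2017) 57--93. arXiv:1602.08729.

\bibitem{Lorenz}
D.~A. Lorenz, T.~Pock, An inertial forward-backward algorithm for monotone inclusions, J. Math. Imaging Vision 51 (2015) 311--325. arXiv:1403.3522.

\bibitem{Clason}
C.~Clason, T.~Valkonen, Introduction to Nonsmooth Analysis and Optimization, arXiv:2001.00216 (2020).

\bibitem{BC}
H.~H. Bauschke, P.~L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\end{thebibliography}

\end{document}
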